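# The number of thresholds needed for approximately optimal ergodic switching among ordered modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a project with $n$ operating modes that is driven by a one-dimensional ergodic diffusion. The running payoffs are ordered by a single crossing condition, and the fixed switching costs are positive and satisfy the triangle inequality. For two modes with an increasing payoff difference, Bronstein and Zervos proved that two thresholds suffice to maximise the long-term average payoff. We measure a strategy by its loss relative to costless switching. For every $n\ge2$ and every $M$, we construct a diffusion, affine payoffs and ultrametric costs for which every strategy with fewer than $n\log_2 n$ thresholds incurs more than $M$ times the optimal loss. Conversely, $18\,n\log_2 n$ thresholds always suffice to come within a factor of the optimal loss that is $32$ for ultrametric costs, $O(\log n)$ for symmetric costs and $O(n\log n)$ in general. The bounds hold both pathwise and in expectation.

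## 1 Introduction

Consider a project whose payoff depends on an economic indicator, modelled by a one-dimensional ergodic diffusion, and whose operating mode can be changed at a fixed cost. Bronstein and Zervos [BZ06] solved the problem of maximising its long-term average payoff when there are two modes and the difference of their payoffs is increasing. Whatever the diffusion, it is optimal either to settle in one mode or to use one entry and one exit threshold. We ask how much of this simplicity survives with $n$ modes.

If the modes are ordered, one may hope to manage with two thresholds for each pair of neighbours, that is, with $2n-2$ in all. This is what happens when the problem splits into a consistent family of two-mode problems, as in Guo and Tomecek [GT08]. One may also hope that, even when such a strategy is not optimal, it is never very bad. To make this precise, we define the *loss* of a strategy as the amount by which its average payoff falls short of what could be earned if switching were free.

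We prove that both hopes fail, and we identify the correct order of the number of thresholds. For a suitable diffusion, affine payoffs and ultrametric costs, every strategy with fewer than
$$e(n)=\sum_{k=1}^{n-1}\big(\lfloor\log_2k\rfloor+2\big)\tag{1}$$
thresholds incurs an arbitrarily large multiple of the optimal loss (Theorem 4). This includes strategies that are randomised or depend on the whole past. The sequence $e(2),e(3),\dots$ begins $2,5,8,12,16$. It interpolates the convex function $n\log_2n$ linearly between powers of two, so $e(n)\ge n\log_2n$. The bound therefore equals the count of [BZ06] for two modes, and exceeds $2n-2$ as soon as there are three.

In the other direction, for every ergodic diffusion and all single crossing payoffs, $18\,n\log_2n$ thresholds achieve the optimal loss up to a factor that depends only on $n$ (Theorem 8). For ultrametric costs, the factor is $32$.

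Two-mode discounted problems for general one-dimensional diffusions are solved in Bayraktar and Egami [BE10] and Johnson and Zervos [JZ10]. Models with more modes include the mothballing model of Dixit and Pindyck [DP94] and those of Djehiche, Hamadène and Popier [DHP09] and Pham, Ly Vath and Zhou [PLZ09]. Ergodic switching is studied by Menaldi, Perthame and Robin [MPR90]. Recently, Ha and Jeon [HJ26] found disconnected switching sets in a finite horizon problem with affine rewards. These works concern exactly optimal strategies, and we know of no earlier bounds on the number of thresholds that approximate optimality requires in our model. The nearest result of this kind is due to Fearnley, Ibsen-Jensen and Savani [FIS20]. They show that, in certain deterministic two-player timed games, exponentially many change points are needed to achieve an exponentially small additive error.

Our verification argument adapts that of [BZ06], whose dynamic programming equation contains no ergodic constant. Combining controllers along a hierarchy of clusters is an idea from the theory of metrical task systems (see Bartal, Blum, Burch and Tomkins [BBBT97]). We reduce general costs to hierarchical ones by the theorem of Fakcharoenphol, Rao and Talwar [FRT04], and we count thresholds by the heavy child argument of Sleator and Tarjan [ST83]. The costs in our examples interleave the modes in the manner of the bit-reversal permutation, which is a classical source of $n\log n$ lower bounds (see Wilber [W89]).

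Section 2 formulates the problem. In Section 3, we pass to natural scale and construct the examples. Section 4 contains the dynamic programming results that we need. The lower bound is proved in Section 5 and the upper bound in Section 6.

## 2 Problem formulation

The indicator satisfies
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{2}$$
where $b,\sigma:\mathbb R\to\mathbb R$ are Borel functions. Its scale function and speed measure are given by
$$p(0)=0,\qquad p'(x)=\exp\Big(-2\int_0^x\frac{b(s)}{\sigma^2(s)}\,ds\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)p'(x)}.$$

**Assumption 1** We have $\sigma^2>0$, the function $(1+|b|)/\sigma^2$ is locally integrable, $p(\pm\infty)=\pm\infty$, and $m(\mathbb R)<\infty$.

There are $n\ge2$ modes. Mode $i$ pays at rate $h_i(X_t)$, and a switch from $i$ to $j$ costs $K_{ij}$.

**Assumption 2** The functions $h_i$ are Borel and $m$-integrable. For all $i<j$, there is $\gamma_{ij}\in[-\infty,\infty]$ such that $h_i>h_j$ on $]-\infty,\gamma_{ij}[$ and $h_i<h_j$ on $]\gamma_{ij},\infty[$.

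**Assumption 3** We have $K_{ii}=0$, $K_{ij}>0$ for $i\ne j$, and $K_{ij}\le K_{ik}+K_{kj}$.

The single crossing condition in Assumption 2 holds if the differences $h_{i+1}-h_i$ are strictly increasing, which is the condition of [BZ06]. We call $K$ *ultrametric* if it is symmetric and $K_{ij}\le\max\{K_{ik},K_{kj}\}$. Such costs describe modes that are grouped in a hierarchy, such as settings within machines within plants.

We fix an arbitrary initial state and initial mode throughout.

**Definition 1** A *strategy* consists of a weak solution of (2) and an adapted, left-continuous process $Z$ with values in $\{1,\dots,n\}$ that has finitely many jumps in bounded time intervals. It has *at most $N$ thresholds* if there is a deterministic set $G\subset\mathbb R$ with $|G|\le N$ such that, almost surely, $X_t\in G$ at every time $t>0$ at which $Z_{t+}\ne Z_t$.

The pathwise and the expected performance criteria are
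$$J^{\mathrm P}=\limsup_{T\to\infty}\frac{R_T}{T},\qquad J^{\mathrm E}=\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{T},\qquad R_T=\int_0^Th_{Z_t}(X_t)\,dt-\sum_{t\in[0,T[}K_{Z_tZ_{t+}}.$$

We use two standard facts (see Rogers and Williams [RW00, Chapter V]). Given $x<x'$, the round trips of $X$ from $x$ to $x'$ and back are independent and identically distributed, and the time integral of $f(X)$ over one of them has mean $(p(x')-p(x))\int f\,dm$. The renewal-reward theorem therefore gives
$$\frac1T\int_0^Tf(X_t)\,dt\to\bar f:=\frac1{m(\mathbb R)}\int f\,dm,\qquad f\in L^1(m),\tag{3}$$
and
$$\frac1T\,\#\{\text{crossings of }[x,x']\text{ in either direction by time }T\}\to\frac{2}{(p(x')-p(x))\,m(\mathbb R)}.\tag{4}$$
Both limits hold almost surely and for the expectations.

Let $\hat h=\max_ih_i$, and let $\lambda^\circ=\int\hat h\,dm/m(\mathbb R)$ be the average payoff from always being in the best mode at no cost. We define
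$$\ell_i=\hat h-h_i\ge0,\qquad \nu_i(dx)=\ell_i(x)\,m(dx),\qquad \mathcal L_T(K)=\int_0^T\ell_{Z_t}(X_t)\,dt+\sum_{t\in[0,T[}K_{Z_tZ_{t+}}.$$
By (3), the *losses* of a strategy satisfy
$$L^{\mathrm P}:=\lambda^\circ-J^{\mathrm P}=\liminf_{T\to\infty}\frac{\mathcal L_T(K)}T,\qquad L^{\mathrm E}:=\lambda^\circ-J^{\mathrm E}=\liminf_{T\to\infty}\frac{\mathbb E[\mathcal L_T(K)]}T.$$
The *optimal loss* $L^*$ is the infimum of $L^{\mathrm E}$ over all strategies. Losses do not change if the same integrable function is added to all payoffs. This is why we compare strategies by ratios of losses, not ratios of payoffs.

## 3 Problem simplifications and a family of examples

The process $p(X)$ is a diffusion without drift that satisfies Assumption 1, and its speed measure is the image of $m$ under $p$. Replacing $X$ by $p(X)$ and $h_i$ by $h_i\circ p^{-1}$ preserves Assumption 2, the losses and the number of thresholds. We refer to this as passing to *natural scale*.

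We now construct the examples behind the lower bound. Fix $\Lambda\ge4$, and set $\delta=\Lambda^{-n}$ and $\Gamma=4\Lambda^{2n+1}$.

*The costs.* For $i\neq j$, let
$$K_{ij}=\Lambda^{-v},\quad\text{where }2^v\text{ is the largest power of two that divides }i-j.\tag{5}$$
These costs are ultrametric.

*The payoffs.* Let
$$h_j(x)=x-c_j(x),\qquad c_j(x)=\Gamma^j+\Gamma^{-(n+1)j}x.\tag{6}$$
If $x$ is demand, then a higher mode has a higher overhead and a lower unit cost. The differences $h_{j+1}-h_j$ are strictly increasing.

On the interval $D_s=[\Gamma^{(n+1)s},2\Gamma^{(n+1)s}]$, we have $\Gamma^j\le c_j\le\Gamma^j+2$ for $j\ge s$, and $c_j\ge\Gamma^{n+1}$ for $j<s$. Hence $\ell_j=c_j-c_s$ there. It follows that, for $s\le u\le n$,
$$\ell_j\le\Gamma^u\ \text{ if }j\in\{s,\dots,u\},\qquad \ell_j\ge\tfrac12\Gamma^{u+1}\ \text{ otherwise},\qquad\text{on }D_s.\tag{7}$$

*The diffusion.* For $a=1,\dots,n-1$, let $r_a=\lfloor\log_2(n-a)\rfloor$. We introduce the following disjoint *zones* in natural scale, each with a set of *permitted* modes:
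$$\begin{aligned}
U_a&=[2a-\delta,\,2a],&&\text{permitting }\{a\},\\
U_{a,r}&=[2a+\Lambda^{-r},\,2a+\Lambda^{-r}+\delta],&&\text{permitting }\{a+1,\dots,a+2^r\},\qquad 0\le r\le r_a.
\end{aligned}$$
There are $\sum_a(r_a+2)=e(n)$ zones. Those whose smallest permitted mode is $s$ lie in $[2s-2+\delta,2s]$.

Choose a smooth bijection $p:\mathbb R\to\mathbb R$ with $p'>0$ that is the identity near $0$ and maps $D_s$ onto $[2s-2+\delta,2s]$ for $s=1,\dots,n$. On each zone, set $\mu=\Gamma^{-u}$, where $u$ is the zone's largest permitted mode. Off the zones, let $\mu$ agree with a strictly positive continuous function on $\mathbb R$. We take this function so small that the integral of
$$\Big(1+\sum_j(|h_j|+\ell_j)\circ p^{-1}\Big)\mu$$
over the complement of the zones is at most $1$. Finally, define
$$\sigma^2=\frac{2}{(p')^2\,\mu\circ p},\qquad b=-\frac{\sigma^2p''}{2p'}.$$

This diffusion has scale function $p$, and its speed measure in natural scale is $\mu(y)\,dy$. Assumptions 1–3 hold. Also, $\sigma$ is locally bounded, as is required in [BZ06]. By (7), the measures $\nu_j$ have the following properties in natural scale:
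$$\text{on each zone, the density of }\nu_j\text{ is }\begin{cases}\le1,&\text{if }j\text{ is permitted},\\ \ge\Gamma/2,&\text{otherwise},\end{cases}\tag{8}$$
$$\textstyle\sum_j\nu_j\text{ has mass at most }1\text{ off the zones}.\tag{9}$$

**Lemma 1** *If (5), (8) and (9) hold, then $L^*\le5e(n)/m(\mathbb R)$.*

**Proof.** In natural scale, mark each point $2a$ with the label $a$, and each point $2a+\Lambda^{-r}$, $0\le r\le r_a$, with the label $a+2^r$. Consider the strategy that adopts the label of a marked point whenever it hits that point.

After the first such hit, the current mode is always the label of a marked point adjacent to the current state. This label is $a$ on $U_a$, it is $a+1$ on $U_{a,0}$, and it is $a+2^r$ or $a+2^{r-1}$ on $U_{a,r}$ for $r\ge1$. In each case, the mode is permitted. By (3), (8) and (9), the running part of the loss is at most $(e(n)\delta+1)/m(\mathbb R)$.

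If two consecutive marked points have different labels $i$ and $j$, then (5) shows that their distance is at least $K_{ij}/2$. By (4), the switches between them cost at most $4/m(\mathbb R)$ per unit of time. There are at most $e(n)-1$ such pairs, and the result follows. □

**Example 1** For $n=3$, we have $K_{12}=K_{23}=1$ and $K_{13}=1/\Lambda$. The five marked points carry the labels $1,3,2,2,3$, from left to right. As demand rises, mode 1 has to be abandoned at a level from which an early return is likely. Mode 2 has the best running payoff there, but mode 3 is used as a stopgap because it is cheap to leave. The project commits to mode 2 only when demand has risen further. For general $n$, each mode $a$ is followed by its own chain $a+2^{r_a},\dots,a+4,a+2,a+1$. These chains produce the logarithm in (1).

## 4 The dynamic programming equation

From now on, we work in natural scale, so $b=0$ and $m(dx)=2\sigma^{-2}(x)\,dx$. Second derivatives are understood as measures. The following verification result serves for both bounds.

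**Lemma 2** *Let $f\in L^1(m)$, and let $u_1,\dots,u_n$ be bounded differences of convex functions such that each $u_i''$ is a finite signed measure with $u_i''\le(\ell_i-f)\,m$. Given a strategy, define*
$$Q_T=\int_0^T\ell_{Z_t}(X_t)\,dt+\sum_{t\in[0,T[}\big[u_{Z_{t+}}(X_t)-u_{Z_t}(X_t)\big].$$

(i) *We have $\liminf_T Q_T/T\ge\bar f$ almost surely, and $\liminf_T\mathbb E[Q_T]/T\ge\bar f$.*

(ii) *Suppose also that $u_i''=(g_i-f)\,m$ for Borel functions $g_i$ such that, almost surely, $g_{Z_t}(X_t)=\ell_{Z_t}(X_t)$ for almost all $t$. Then $Q_T/T\to\bar f$ almost surely, and $\mathbb E[Q_T]/T\to\bar f$.*

**Proof.** Applying the Itô–Tanaka formula and the occupation times formula between successive switches, we obtain
$$Q_T\ge\int_0^Tf(X_t)\,dt-\mathcal M_T+u_{Z_T}(X_T)-u_{Z_0}(X_0),\tag{10}$$
where $\mathcal M_T=\int_0^T\sigma(X_t)u_{Z_t}'(X_t)\,dW_t$ and $u_i'$ is the left derivative. Equality holds in case (ii).

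The functions $u_i$ and $u_i'$ are bounded and $u_i''$ is finite, so integration by parts shows that $\int(u_i')^2dx<\infty$. Equivalently, $(\sigma u_i')^2\in L^1(m)$. By (3), we have $\mathbb E\langle\mathcal M\rangle_T<\infty$, and $\langle\mathcal M\rangle_T=O(T)$ almost surely. Thus $\mathbb E[\mathcal M_T]=0$. Writing $\mathcal M$ as a time-changed Brownian motion, we also see that $\mathcal M_T/T\to0$ almost surely. Both claims now follow from (3) and (10). □

Let $\rho$ be a metric on $\{1,\dots,n\}$. The dynamic programming equation for the switching costs $\rho$ asks for functions $w_1,\dots,w_n$ such that
$$w_i''\le\nu_i,\qquad|w_i-w_j|\le\rho_{ij},\tag{11}$$
$$w_i''=\nu_i\quad\text{on the open set }O_i=\{x:\ w_i(x)>w_j(x)-\rho_{ij}\text{ for all }j\ne i\}.\tag{12}$$
The next result is proved in the Appendix.

**Lemma 3** *The system (11)–(12) has a solution in which every $w_i$ is convex.*

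Fix such a solution. Since $0\le w_i''\le\nu_i$, we can write $w_i''=g_i\,m$, where $0\le g_i\le\ell_i$ and $g_i=\ell_i$ on $O_i$. Lemma 2 applies with $u_i=w_i-w_1$ and $f=g_1$, and we set $\kappa(\rho)=\bar g_1$. By (11), we have $Q_T\le\mathcal L_T(\rho)$, so every strategy satisfies
$$\kappa(\rho)\le\liminf_{T\to\infty}\frac{\mathbb E[\mathcal L_T(\rho)]}T.\tag{13}$$

## 5 The lower bound

**Theorem 4** *Let $n\ge2$ and $M>0$. There is a problem that satisfies Assumptions 1–3 and has ultrametric costs in which every strategy with fewer than $e(n)$ thresholds satisfies*
$$L^{\mathrm P}>ML^*\ \text{ almost surely},\qquad L^{\mathrm E}>ML^*.$$
*The problem can be chosen in either of the following ways:*

(i) *with affine payoffs of strictly increasing slopes, and a suitable diffusion with locally bounded coefficients;*

(ii) *with any prescribed diffusion satisfying Assumption 1, and suitable single crossing payoffs.*

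**Proof.** Take $\Lambda>\max\{4,10Me(n)\}$. For (i), we use the problem of Section 3. For (ii), let $\mu_0$ be the speed density of the prescribed diffusion in natural scale. We use the costs (5), and we multiply the natural scale payoffs of Section 3 by $\mu/\mu_0$. This preserves Assumption 2 and the measures $\nu_j$.

In both cases, (5), (8) and (9) hold. In view of Lemma 1, it suffices to show that, if the threshold set $G$ has fewer than $e(n)$ points, then both losses are at least $\Lambda/(2m(\mathbb R))$.

*Step 1: a scale that $G$ misses.* Define the windows
$$I_{a,r}=[2a-\delta,\ 2a+\Lambda^{-r}+\delta],\qquad0\le r\le r_a.$$
They decrease with $r$, and the windows $I_{a,0}$ are disjoint. Since $|G|<\sum_a(r_a+2)$, there is $a$ such that $|G\cap I_{a,0}|\le r_a+1$. Therefore, either $I_{a,r_a}$ contains at most one point of $G$, or $G\cap I_{a,r}\subset I_{a,r+1}$ for some $r<r_a$. In the first case, we set $r=r_a$.

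Write $\alpha=2a$ and $\beta=2a+\Lambda^{-r}$, and note that $\delta\le\Lambda^{-r-1}$. There is $\xi\in[\alpha,\beta]$ such that
$$|y-\xi|\le2\Lambda^{-r-1}\quad\text{for all }y\in G\cap I_{a,r}.\tag{14}$$
In the first case, take the point of $[\alpha,\beta]$ nearest to the single point of $G\cap I_{a,r}$, or any point if this set is empty. In the second case, take $\xi=\alpha$.

*Step 2: test functions.* Define
$$q_+(y)=\min\Big\{\tfrac\Gamma4\big((y-\beta)^+\big)^2,\ \tfrac\Lambda2(y-\xi)^+\Big\},\qquad q_-(y)=\min\Big\{\tfrac\Gamma4\big((\alpha-y)^+\big)^2,\ \tfrac\Lambda2(\xi-y)^+\Big\}.$$
We have $\Gamma\delta^2/4=\Lambda>\frac\Lambda2(\beta-\alpha+\delta)$. Hence $q_+$ vanishes up to $\beta$, is quadratic from $\beta$ up to a point of $]\beta,\beta+\delta[$ at which it has a concave kink, and is affine thereafter. The function $q_-$ behaves symmetrically. Thus
$$q_+''\le\tfrac\Gamma2\mathbf 1_{U_{a,r}}\,dy,\qquad q_-''\le\tfrac\Gamma2\mathbf 1_{U_a}\,dy.$$

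We divide the modes into two classes and set
$$v_j(y)=\begin{cases}q_+(y),&\text{if }j\equiv a\pmod{2^{r+1}},\\ \frac\Lambda2(y-\xi)+q_-(y),&\text{otherwise}.\end{cases}$$
No mode of the first class is permitted in $U_{a,r}$, and no mode of the second class is permitted in $U_a$. By (8), it follows that $v_j''\le\nu_j$ for every $j$.

Outside $I_{a,r}$, all of the $v_j$ equal $\frac\Lambda2(y-\xi)^+$. Also, $|v_i(y)-v_j(y)|\le\frac\Lambda2|y-\xi|$ for all $y$. Modes $i$ and $j$ of different classes have $K_{ij}\ge\Lambda^{-r}$, by (5). Combining these observations with (14), we obtain
$$v_j(y)-v_i(y)\le K_{ij}\quad\text{for all }i,j\text{ and all }y\in G.\tag{15}$$

*Step 3: verification.* Let $\psi$ be a smooth function that equals $\frac\Lambda2(y-\xi)^+$ outside a bounded set. Lemma 2 applies to $u_j=v_j-\psi$ and $f=\frac12\sigma^2\psi''$, and
$$\int f\,dm=\int\psi''\,dy=\frac\Lambda2.$$
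Every switch after time $0$ takes place in $G$, so (15) gives $\mathcal L_T(K)\ge Q_T-c$ for a constant $c$. Lemma 2(i) now shows that both losses are at least $\Lambda/(2m(\mathbb R))$. □

**Remark 1** Take $\Lambda>20e(n)$, and add a constant to all payoffs so that $\lambda^\circ=\Lambda/(4m(\mathbb R))$. The strategy of Lemma 1, which has $e(n)$ thresholds, then has a strictly positive average payoff. Every strategy with fewer thresholds has a strictly negative one.

## 6 The upper bound

We first consider an ultrametric $\rho$ whose non-zero values are integer powers of $8$, together with a solution $(w_i)$ as in Lemma 3.

A *cluster* is a closed ball of $\rho$, and $d_C$ denotes the diameter of the cluster $C$. If $|C|\ge2$, then the relation $\rho_{ij}<d_C$ partitions $C$ into at least two clusters, which we call its *children*. Modes in different children are at distance $d_C$, and every child $A$ has $d_A\le d_C/8$. We define $V_C=\max_{i\in C}w_i$. By (11),
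$$V_C-d_C\le w_i\le V_C\quad\text{for all }i\in C.\tag{16}$$
We say that a mode $k$ *dominates* a set $A$ on an interval if $h_k\ge h_i$ there for all $i\in A$.

**Lemma 5** *Let $A$ be a child of $C$, and suppose that $k\in C\setminus A$ dominates $A$ on an open interval. Then $(V_A-w_k)^+$ is convex on this interval.*

**Proof.** A continuous function is convex if it has a local supporting line at every point. At a zero of $(V_A-w_k)^+$, the zero function is such a line.

Suppose that $V_A(x)>w_k(x)$, and choose $i\in A$ with $w_i(x)=V_A(x)$. For $j\in A\setminus\{i\}$, we have $w_i(x)>w_j(x)-\rho_{ij}$. For $j\notin A$, the ultrametric property gives $\rho_{kj}\le\rho_{ij}$, so
$$w_i(x)>w_k(x)\ge w_j(x)-\rho_{ij}.$$
Thus $x\in O_i$, and $(w_i-w_k)''\ge\nu_i-\nu_k\ge0$ near $x$. The function $w_i-w_k$ is therefore convex near $x$. It lies below $(V_A-w_k)^+$ and touches it at $x$, so its tangent is a local supporting line. □

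The next lemma shows that a nearly best child of a cluster can be selected with few changes. It is essential that the size of the largest child does not enter the bound.

**Lemma 6** *Let $C$ be a cluster with $|C|\ge2$, and let $H$ be a child of $C$ with the largest number of elements. The real line can be covered by at most $9|C\setminus H|$ closed intervals $I$, each of which has a designated child $A(I)$ such that*
$$V_{A(I)}\ge V_C-\tfrac12d_C\quad\text{on }I.\tag{17}$$

**Proof.** By Assumption 2, the best mode of $C\setminus H$ is unique and non-decreasing in $x$ outside a finite set. This divides the line into at most $|C\setminus H|$ intervals. Consider the one on which the best mode of $C\setminus H$ is $l$, and set
$$\gamma^-=\max\{\gamma_{il}:i\in H,\ i<l\},\qquad\gamma^+=\min\{\gamma_{lj}:j\in H,\ j>l\},$$
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. On the part of the interval to the left of $\gamma^-$, a single mode of $H$ dominates $l$, and hence all of $C\setminus H$. The same is true to the right of $\gamma^+$. In the interior of the remaining part, if there is one, $l$ dominates $C$.

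We have thus covered the line by at most $3|C\setminus H|$ closed intervals with the following property: some $k\in C$ dominates, on the interior, every child other than the child $B$ that contains $k$. It remains to cover each such interval by three intervals that satisfy (17).

By Lemma 5, the functions $F_A=(V_A-w_k)^+$, for $A\ne B$, are convex on the interval, and so is their maximum $F$. The set where $F\le d_C/2$ is a closed interval or is empty. On this set, $V_A\le w_k+d_C/2\le V_B+d_C/2$ for all $A\ne B$, so we designate $B$.

The rest is covered by at most two non-degenerate closed intervals on each of which $F$ is monotone and $F\ge d_C/2$. Let $I$ be one of them, and suppose that $F$ is non-increasing on $I$; the other case is symmetric. There are a child $A\ne B$ and points $x_1<x_2<\cdots$ of $I$, tending to its possibly infinite right endpoint, such that $F_A(x_s)=F(x_s)$ for all $s$.

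Given an interior point $x$ of $I$, choose $s$ with $x<x_s$. Since $F_A(x_s)\ge F_A(x_{s+1})$, convexity implies that
$$F_A(x)\ge F_A(x_s)\ge d_C/2.$$
By continuity and (16), we obtain $V_A\ge w_k+d_C/2\ge V_C-d_C/2$ on $I$, so we designate $A$. □

**Lemma 7** *There is a strategy with at most $18\,n\log_2n$ thresholds such that*
$$\limsup_{T\to\infty}\frac{\mathcal L_T(\rho)}T\le4\kappa(\rho)\ \text{ almost surely},\qquad\limsup_{T\to\infty}\frac{\mathbb E[\mathcal L_T(\rho)]}T\le4\kappa(\rho).$$

**Proof.** For each cluster $C$ with $|C|\ge2$, take the cover of Lemma 6. For each interval $I$ of this cover, let $\tilde I$ be the component of the open set
$$\big\{V_{A(I)}>V_C-\tfrac78d_C\big\}$$
that contains $I$.

Each such cluster has its own controller, which runs at all times. The controller starts by selecting an interval $I$ that contains $X_0$, and it points to the child $A(I)$ until $X$ leaves $\tilde I$. It then selects the first interval of its cover, in some fixed order, that contains the current state, and continues in the same way. The finite endpoints of $\tilde I$ are at a positive distance from $I$, so there are finitely many selections in bounded time intervals.

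We define $Z_{t+}$ as the mode reached by following the pointers down from the cluster $\{1,\dots,n\}$, after any selections made at time $t$. The process $Z$ is the corresponding left-continuous process with the given initial mode.

*The number of thresholds.* After time $0$, switches occur only at endpoints of the intervals $\tilde I$. There are at most $18\sum_C|C\setminus H_C|$ of these, where $H_C$ is the chosen largest child of $C$. If $i\in C\setminus H_C$, then the child that contains $i$ has at most $|C|/2$ elements. For a given $i$, this can happen for at most $\log_2n$ clusters. Hence $\sum_C|C\setminus H_C|\le n\log_2n$.

*Between switches.* Let $i=Z_{t+}$ and $j\ne i$. Let $C$ be the smallest cluster that contains both, and let $A$ be its child that contains $i$. The controller of $C$ points to $A$, so, at the point $X_t$,
$$w_i\ge V_A-d_A>V_C-\tfrac78d_C-\tfrac18d_C\ge w_j-\rho_{ij}.$$
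Thus $X_t\in O_{Z_{t+}}$ for all $t$, and Lemma 2(ii) applies with $u_i=w_i-w_1$ and $f=g_1$.

*At switches.* Suppose that the mode changes from $i$ to $j$ at a time $t>0$. Let $C$ be the smallest cluster that contains both, with children $A\ni i$ and $B\ni j$. The controller of $C$ has just moved from $A$ to $B$. At the point $X_t$, we therefore have $V_A=V_C-\frac78d_C$ and $V_B\ge V_C-\frac12d_C$. By (16),
$$w_j-w_i\ge V_B-d_B-V_A\ge\big(\tfrac78-\tfrac12-\tfrac18\big)d_C=\tfrac14\rho_{ij}.$$

Since the $\ell_i$ are non-negative, it follows that $\mathcal L_T(\rho)\le4Q_T+c$, where the constant $c$ accounts for a switch at time $0$. Lemma 2(ii) completes the proof. □

To treat general costs, we use the following theorem of Fakcharoenphol, Rao and Talwar [FRT04], in its usual formulation for ultrametrics. *There is an absolute constant $c_0$ such that, for every metric $d$ on $n\ge2$ points, there is a random ultrametric $\rho$ with $\rho_{ij}\ge d_{ij}$ and $\mathsf E[\rho_{ij}]\le c_0(\log_2n)\,d_{ij}$ for all $i,j$.* Here $\mathsf E$ denotes the average over $\rho$, and we take $c_0\ge1$.

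**Theorem 8** *Suppose that Assumptions 1–3 hold. There is a strategy with at most $18\,n\log_2n$ thresholds such that $L^{\mathrm P}\le\Phi L^*$ almost surely and $L^{\mathrm E}\le\Phi L^*$, where*

(i) *$\Phi=32$, if $K$ is ultrametric;*

(ii) *$\Phi=32c_0\log_2n$, if $K$ is symmetric;*

(iii) *$\Phi=32c_0\,n\log_2n$, in general.*

**Proof.** Rounding the non-zero values of an ultrametric up to powers of $8$ produces an ultrametric that is at most $8$ times larger. By Lemma 7, it suffices to find such a rounded ultrametric $\rho\ge K$ with $4\kappa(\rho)\le\Phi L^*$.

Consider any strategy with $L^{\mathrm E}<\infty$, and a sequence of times $T\to\infty$ along which $\mathbb E[\mathcal L_T(K)]/T\to L^{\mathrm E}$. The costs are positive, so we may pass to a subsequence along which the expected running loss per unit of time converges to some $\theta\ge0$, and the expected number of switches from $i$ to $j$ per unit of time converges to some finite $\phi_{ij}\ge0$. By (13),
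$$L^{\mathrm E}=\theta+\sum_{i\ne j}\phi_{ij}K_{ij},\qquad\kappa(\rho)\le\theta+\sum_{i\ne j}\phi_{ij}\rho_{ij}\quad\text{for every metric }\rho.\tag{18}$$

In case (i), let $\rho$ be the rounding of $K$. Then (18) gives $\kappa(\rho)\le8L^{\mathrm E}$ for every strategy, so $\kappa(\rho)\le8L^*$.

In case (ii), let $\rho$ be the rounding of the random ultrametric associated with $d=K$. It takes countably many values, and its law does not depend on the strategy. Averaging (18) and taking the infimum over strategies, we obtain $\mathsf E[\kappa(\rho)]\le8c_0(\log_2n)L^*$. Some realisation of $\rho$ satisfies the same bound.

In case (iii), we use the metric $d_{ij}=K_{ij}+K_{ji}$. The numbers of entries into and exits from a mode differ by at most one, so $\sum_j\phi_{ij}=\sum_j\phi_{ji}$ for every $i$. Hence $\phi$ is a non-negative combination of simple directed cycles. By the triangle inequality, the $d$-length of any edge of such a cycle is at most the total $K$-cost of the cycle. A simple cycle has at most $n$ edges, so
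$$\sum_{i\ne j}\phi_{ij}d_{ij}\le n\sum_{i\ne j}\phi_{ij}K_{ij}.$$
The argument of case (ii), applied to $d$, now gives the result. □

**Corollary 9** *Let $N(n)$ be the least $N$ for which there is a finite $M$, depending only on $n$, such that every $n$-mode problem satisfying Assumptions 1–3 has a strategy with at most $N$ thresholds and $L^{\mathrm E}\le ML^*$. Then*
$$n\log_2n\le e(n)\le N(n)\le18\,n\log_2n.$$
*The same bounds hold if only affine payoffs and ultrametric costs are allowed.*

**Proof.** Combine Theorem 4(i) with Theorem 8. □

**Remark 2** These results determine the order of $N(n)$, but not its leading constant. We do not know whether the factors in Theorem 8(ii)–(iii) can be replaced by an absolute constant while keeping $O(n\log n)$ thresholds. Also, Theorem 4 allows us to insist either on affine payoffs or on a prescribed diffusion. It makes no claim about imposing both at once.

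## 7 Appendix: Proof of Lemma 3

We use Perron's method on bounded intervals. The convexity of the solution is an estimate of Lewy–Stampacchia type.

Fix functions $P_i$ with $P_i''=\nu_i$. For $R\ge2$, let $\mathcal W_R$ be the set of $n$-tuples of functions on $[-R,R]$ such that $w_i-P_i$ is concave, $w_i(\pm R)=0$ and $|w_i-w_j|\le\rho_{ij}$, for all $i,j$. This set contains the zero tuple, and concavity bounds its elements from below. The defining conditions are preserved by pointwise infima. Hence $\mathcal W_R$ has a least element $(w_i)$, which is continuous in $]-R,R[$.

We use the following observation twice. Suppose that a concave function is replaced, on a compact interval in the interior of its domain, by a smaller continuous concave function with the same values at the endpoints. Comparing one-sided derivatives at these endpoints shows that the resulting function is again concave.

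First, let $[x,x']\subset\,]-R,R[$, and let $\chi_i$ be the affine function that agrees with $w_i$ at $x$ and $x'$. On this interval, $|\chi_i-\chi_j|\le\rho_{ij}$ and $\chi_i-P_i$ is concave. Replacing every $w_i$ by $\min\{w_i,\chi_i\}$ on $[x,x']$ therefore gives an element of $\mathcal W_R$. By minimality, $w_i\le\chi_i$ there. Thus $w_i$ is convex, and $0\le w_i''\le\nu_i$. In particular, $w_i$ is continuously differentiable.

Next, suppose that $w_i>w_j-\rho_{ij}$ for all $j\ne i$ at an interior point. On a small interval around this point, lower $w_i$ by replacing $w_i-P_i$ with its chord, and leave the other functions unchanged. If the interval is small enough, then the new tuple belongs to $\mathcal W_R$. By minimality, nothing has changed, so $w_i''=\nu_i$ near the point. We have shown that (11)–(12) hold in $]-R,R[$.

Finally, subtract the tangent line of $w_1$ at $0$ from every $w_i$. This preserves convexity and (11)–(12), and it gives $w_1(0)=0$ and $|w_1'|\le\nu_1(\mathbb R)$. By (11), the values $w_i(0)$ and $w_i(1)$ are then bounded independently of $R$. The oscillation of $w_i'$ is at most $\nu_i(\mathbb R)$, so the derivatives $w_i'$ are also bounded independently of $R$.

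By the Arzelà–Ascoli theorem, the tuples converge locally uniformly along a sequence $R\to\infty$. Convexity and (11) pass to the limit. So does (12), because a compact subset of the limiting set $O_i$ is contained in the corresponding sets for all sufficiently large $R$ in the sequence. □
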